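# THE PRICE OF COMMUNICATION-FREE LOCAL SOLVES IN DECENTRALIZED COMPOSITE OPTIMIZATION UNDER RELATIVE SIMILARITY

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized methods save communication by solving local subproblems between exchanges. When the local Hessians are additively close to the global one, this saving is known to need no extra local work. We show that it has an unavoidable price when the similarity is partly multiplicative, and we determine that price. Let the global loss $F$ and the local losses $f_i$ be $L$-smooth and $\mu$-strongly convex, with $\nabla^2F\preceq c\nabla^2f_i+\delta(c)\mathrm I$ for an arbitrary profile $\delta(\cdot)$. For each $c$, a new semi-proximal predictor–corrector method uses $O(c+\sqrt{\delta(c)/\mu})$ network traversals and $O(\sqrt{cL/\mu})$ local steps per digit of accuracy. Matching lower bounds show that these pairs form the entire Pareto frontier, up to constant factors. For quadratic losses, the term $c$ in the communication cost becomes $\sqrt c$. In particular, optimal communication and optimal local computation can be incompatible, and statistical preconditioning cannot be accelerated in the worst case even with unlimited local computation.

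## 1 Introduction

We consider $n$ agents on a connected graph who solve

$$\min_{x\in\mathbb R^d}\ \Phi(x):=F(x)+g(x),\qquad F:=\frac1n\sum_{i=1}^nf_i. \tag{1}$$

The smooth convex loss $f_i$ is private to agent $i$, and the closed convex regularizer $g$ is known to all agents. We write $\kappa=L/\mu$ for the condition number.

Single-loop methods communicate after every gradient step, whereas double-loop methods solve a subproblem before each outer update. A recent double-loop method, CFI-spALM (Anonymous, 2027), adds a semi-proximal term that cancels the nonlocal part of the subproblem, so its inner iterations need no communication. Its authors note that the saving may cost additional local computation. They leave open how the semi-proximal term affects communication complexity, and whether the two resources can be balanced better.

Local solves can reduce the worst-case number of rounds only if the local losses are related to the global loss (Arjevani & Shamir, 2015). If $\|\nabla^2f_i-\nabla^2F\|\le\delta$, both resources can be optimized at once (Kovalev et al., 2022). However, a local loss can be a good preconditioner while its additive distance from $F$ is of order $L$. This happens, for example, when agents hold the same classes of data in different proportions. We therefore ask: *For a given amount of local work, how few communication rounds are possible?*

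We answer this question for every profile $\delta(\cdot)$ in the condition $\nabla^2F\preceq c\nabla^2f_i+\delta(c)\mathrm I$. Consider a network of diameter $\Delta$ in which two constant fractions of the agents are at distance $\Omega(\Delta)$. Up to constant factors, a small relative error $\epsilon$ is attainable with $T$ rounds and $N$ parallel local steps **if and only if**, for some $c\in[1,\kappa]$,

$$T\gtrsim\Delta\Big(c+\sqrt{\delta(c)/\mu}\Big)\log\frac1\epsilon\qquad\text{and}\qquad N\gtrsim\sqrt{c\kappa}\,\log\frac1\epsilon. \tag{2}$$

Our contributions are the following.

- We give a semi-proximal predictor–corrector method, spPC, that attains every point of (2). Its local solves are communication-free and stop by a locally checkable relative rule.
- We prove that (2) is necessary for all span methods, randomized or not, and for all deterministic first-order methods. Messages may be arbitrarily long.
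- We also determine the frontier for quadratic losses. Comparing the two shows that, under $\nabla^2F\preceq k\nabla^2f_i$, the optimal number of rounds scales as $\sqrt k$ for quadratics but as $\min\{k,\sqrt\kappa\}$ in general.

## 2 Related Work

**Local solves and sliding.** Inexact multiplier methods control their subproblems by absolute or relative errors (Arjevani et al., 2020; Zhu et al., 2026; Anonymous, 2027). Gradient sliding separates the costs of two oracles (Lan, 2016). The closest upper bound to ours is due to Kovalev et al. (2022). Under additive similarity, they use $O(\sqrt{\delta/\mu})$ server rounds and $O(\sqrt\kappa)$ local gradients per digit, which corresponds to $c=1$ in (2). Dvinskikh et al. (2026) develop sliding under similarity with a chosen distance-generating function.

**Statistical preconditioning.** DANE (Shamir et al., 2014) and DiSCO (Zhang & Xiao, 2015) precondition with a local loss. If the relative condition number is $k$, Bregman gradient steps need $O(k)$ rounds per digit (Lu et al., 2018). With accelerated inner solves, they need $\widetilde O(k\sqrt\kappa)$ local steps. When $\nabla^2F\preceq k\nabla^2f_i$, we reduce this work to $O(\sqrt{k\kappa})$ and prove that this is optimal. SPAG (Hendrikx et al., 2020) approaches $\sqrt k$ rounds per digit when the preconditioner has a Lipschitz Hessian. Our results show that some such additional assumption is necessary.

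**Lower bounds.** Arjevani & Shamir (2015) and Scaman et al. (2017) divide the links of Nesterov's (2004) chain between agents. Our instances build on this device. Their bounds treat each resource separately, and the former paper lists the role of local computational cost as an open question. Acceleration under relative smoothness is impossible when oracle calls are counted (Dragomir et al., 2022; Aguirre & Ostrovskii, 2026). Those results do not bound rounds, between which every agent may query its loss without limit. Woodworth et al. (2021) prove a different trade-off, caused by gradient noise.

## 3 Problem Setup and Preliminaries

### 3.1 Similarity profiles

**Assumption 1.** *Each $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, $\kappa=L/\mu\ge8$, and $g$ is proper, closed, and convex.*

Let $x^\star$ solve (1), and let $\Phi^\star:=\Phi(x^\star)$. Write $D_h(u,v):=h(u)-h(v)-\langle\nabla h(v),u-v\rangle$ and $D_i:=D_{f_i}$.

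**Definition 1.** *A pair $(c,\delta)$ with $c\ge1$ and $\delta\ge0$ is **admissible** if*

$$\psi_i:=cf_i+\tfrac\delta2\|\cdot\|^2-F\quad\text{is convex for every } i. \tag{3}$$

*A **profile** is any function $\delta:[1,\kappa]\to[\mu,L]$. The class $\mathcal P(\delta)$ consists of the instances, in all dimensions, that satisfy Assumption 1 and for which every pair $(c,\delta(c))$ is admissible. Its subclass with quadratic $f_i$ and $g=0$ is $\mathcal Q(\delta)$.*

The pair $(c,L)$ is always admissible, so $\delta(c)=L$ imposes no restriction. The floor $\delta(c)\ge\mu$ excludes degenerate classes, such as that of identical Hessians. It is mild, because admissibility of $(c,\mu)$ implies that of $(c+1,0)$.

**Remark 1 (Profiles from data).** Suppose $f_i=\int l(\cdot,\xi)\,dP_i(\xi)$ with convex $L$-smooth losses $l(\cdot,\xi)$, and let $P=n^{-1}\sum_iP_i$. Split $P-cP_i$ into its positive and negative parts. This shows that $(c,\delta)$ is admissible whenever each measure $(P-cP_i)_+$ has mass at most $\delta/L$. Thus total variation controls $c=1$, while the tails of the density ratios control larger $c$.

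### 3.2 Rounds and work

The graph has $n\ge2$ vertices and diameter $\Delta$. Let $\Delta_0\ge1$ be the largest distance between two sets of $\lceil n/4\rceil$ vertices. We have $\Delta_0=\Theta(\Delta)$ for paths, cycles, grids of fixed dimension, and graphs of bounded diameter.

We use the standard span model (Scaman et al., 2017). Each agent holds a subspace, initially $\{0\}$. In a *local step*, agent $i$ picks $u$ in its subspace and adds $\nabla f_i(u)$ or $\operatorname{prox}_{\gamma g}(u)$ to it. In a *round*, agents send any vectors from their subspaces to their neighbors. All choices may be adaptive and random. The output $\widehat x$ lies in the subspace of some agent.

Rounds alternate with phases of local steps. The *work* is the sum, over phases, of the largest number of steps taken by an agent in that phase. A method *fails* if $\|\widehat x-x^\star\|>\epsilon\|x^\star\|$.

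A budget $(T,N)$ is *achievable* for a class if one method, on every instance of the class, uses at most $T$ rounds and work $N$ and fails with probability at most $1/3$. Throughout, $\Lambda:=\log(1/\epsilon)$, and the constants in $O(\cdot)$ are absolute.

## 4 The Proposed spPC Method

### 4.1 Local subproblems

Fix an admissible pair $(c,\delta)$. The divergence of $\psi_i$ is a nonlinear semi-proximal term, since it is nonnegative and

$$F(u)+D_{\psi_i}(u,y)=F(y)+\langle\nabla F(y),u-y\rangle+cD_i(u,y)+\tfrac\delta2\|u-y\|^2.$$

As in CFI-spALM, the network enters the right-hand side only through a cached vector, apart from a constant.

The two regularizers in this model need different centers. To obtain $\sqrt{\delta/\mu}$, the Euclidean term must be centered at an extrapolated point $w$. For the Bregman terms to telescope, they must be centered at the last iterate $x$. We reconcile these requirements with a local *predictor*, which merges the two centers into one point before any communication:

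$$y\approx\arg\min_u\Big\{(1-\tau)cD_i(u,x)+\tfrac\lambda2\|u-w\|^2\Big\}. \tag{4}$$

The network then computes $\nabla F(y)$, and an agent $j$ solves the *corrector*

$$x^+\approx\arg\min_u\Big\{\langle\nabla F(y),u\rangle+g(u)+cD_j(u,y)+\tfrac\lambda2\|u-y\|^2\Big\}. \tag{5}$$

The parameters are

$$\lambda:=4\delta+\mu c^2,\qquad\tau:=\tfrac18\sqrt{\mu/\lambda}. \tag{6}$$

### 4.2 Local stopping criterion

Both subproblems have the form $Q=h+g_0+\frac\lambda2\|\cdot-u_0\|^2$, where $h$ is convex and $cL$-smooth and $g_0\in\{0,g\}$. The agent stops at a point $u$ with a residual $r$ such that

$$r\in\partial Q(u),\qquad\|r\|\le\tfrac\lambda6\|u-u_0\|. \tag{7}$$

This is a relative rule in the sense of Solodov & Svaiter (1999). The next lemma, proved in Appendix A, shows that meeting it costs no logarithmic factor.

**Lemma 1 (Local cost).** *A pair $(u,r)$ satisfying (7) can be computed in $O(1+\sqrt{cL/\lambda})$ local steps.*

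**Algorithm 1** spPC.

**Require:** an admissible pair $(c,\delta)$, the parameters (6), any agent $i_0$, and $x^0=z^0=\operatorname{prox}_{g/L}(-\nabla F(0)/L)$.

For $t=0,1,2,\ldots$:

1. Agent $i=i_t$ sets $w=(x^t+\tau z^t)/(1+\tau)$ and solves (4) with $x=x^t$ until (7) holds. It obtains $(y,r_1)$.
2. With probability $1-\tau$, set $j=i$. Otherwise draw $j$ uniformly from all agents. Set $i_{t+1}=j$.
3. Broadcast $y$, and aggregate $\nabla F(y)$ at agent $j$.
4. Agent $j$ solves (5) until (7) holds. It obtains $(x^{t+1},r_2)$.
5. Set $z^{t+1}=(1-\tau)z^t+\tau w-\frac{4\tau}\mu\big(\lambda(w-x^{t+1})+r_1+r_2\big)$.

Step 3 uses shortest-path trees. If $j\ne i$, agent $i$ also sends its part of Step 5 to $j$ as a single vector. An iteration therefore takes at most $3\Delta$ rounds, with at most one model vector per link in each round.

## 5 Upper Bounds on Rounds and Work

Each admissible pair yields one achievable budget. The proofs for this section and the next are in Appendix B.

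**Theorem 1 (Composite objectives).** *Suppose Assumption 1 holds and $(c,\delta)$ is admissible, with $c\le\kappa$ and $\delta\le L$. Then:*

*(i) Algorithm 1 satisfies $\mathbb E[\Phi(x^K)-\Phi^\star]\le(1-\tau)^KL\|x^\star\|^2$.*

*(ii) For $\epsilon\le1/\kappa$, it fails with probability at most $1/3$ within the budget*

$$T=O\Big(\Delta\big(c+\sqrt{\delta/\mu}\big)\Lambda\Big),\qquad N=O\big(\sqrt{c\kappa}\,\Lambda\big).$$

*(iii) If $4F-f_{i_0}$ is convex, which is automatic for $n\le4$, these bounds hold deterministically with $i_t\equiv i_0$.*

For quadratics, Chebyshev acceleration of a polynomial version of the DANE preconditioner improves the first term.

**Theorem 2 (Quadratic objectives).** *If, in addition, the $f_i$ are quadratic and $g=0$, a deterministic method reaches accuracy $\epsilon\le1/\kappa$ with $T=O(\Delta(\sqrt c+\sqrt{\delta/\mu})\Lambda)$ and $N=O(\sqrt{c\kappa}\,\Lambda)$.*

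## 6 Matching Lower Bounds

We use two families of instances. Both satisfy Assumption 1 with $g=0$. An instance has *type* $(c_0,\delta_0)$ if $(c,\delta)$ is admissible whenever $c\ge c_0$ **or** $\delta\ge\delta_0$.

In the first family, all agents share a chain of short links, and two distant groups own shortcuts of length $\ell$. To keep advancing along the chain, a group must either wait for the other group's shortcuts or take $\ell$ local steps.

**Lemma 2 (Shortcut chain).** *Let $0<a\le L/32$ and let $\ell\ge1$ be an integer. If*

$$\Lambda>\sqrt{\mu/a}\,\big(3+4N/\ell+4T/\Delta_0\big), \tag{8}$$

*then there is a quadratic instance of type $(1+\min\{16a\ell^2/L,\ 4a/\mu\},\ 4a)$ on which every span method with budget $(T,N)$ fails. If $\Lambda>4(N+1)/\sqrt\kappa$, every such method fails on a quadratic instance with identical $f_i$.*

In the second family, the links saturate. Each agent holds a weak copy of every link together with its mirror image. The copy supplies the curvature required by (3), while the mirror cancels the information that the copy would reveal.

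**Lemma 3 (Mirrored chain).** *Let $s\ge1$ and $37s^2\le\kappa$. If $\Lambda>(2+2T/\Delta_0)/s$, then there is an instance of type $(1+4s,\ 16\mu s^2)$ on which every span method with at most $T$ rounds fails, whatever its work.*

These two families suffice for every profile.

**Theorem 3 (Joint lower bound).** *Let $\delta$ be any profile and let $\epsilon\le e^{-32}$. Then:*

*(i) If $(T,N)$ is achievable for $\mathcal P(\delta)$, there is $c\in[1,\kappa]$ such that*

$$T\ge\tfrac1{300}\Delta_0\big(c+\sqrt{\delta(c)/\mu}\big)\Lambda\qquad\text{and}\qquad N\ge\tfrac1{300}\sqrt{c\kappa}\,\Lambda.$$

*(ii) If $(T,N)$ is achievable for $\mathcal Q(\delta)$, the same holds with $\sqrt c+\sqrt{\delta(c)/\mu}$ in the first inequality.*

*(iii) Both statements also hold for deterministic methods that query values and gradients at arbitrary points and send arbitrary messages.*

Combining Theorems 1–3 gives the main result.

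**Corollary 1 (Pareto frontier).** *Suppose $\Delta_0=\Theta(\Delta)$ and $\epsilon\le\min\{1/\kappa,e^{-32}\}$. For every profile, the achievable budgets for $\mathcal P(\delta)$ are, up to constant factors, exactly those satisfying (2) for some $c\in[1,\kappa]$. For $\mathcal Q(\delta)$, the additive term $c$ in (2) is replaced by $\sqrt c$.*

## 7 Consequences

We work under the hypotheses of Corollary 1 and report the normalized costs $\bar T:=T/(\Delta\Lambda)$ and $\bar N:=N/\Lambda$, up to constants.

**Multiplicative similarity allows no compromise.** Consider the instances for which every $kf_i-F$ is convex, where $2\le k\le\kappa$. The pairs $(1,L)$ and $(k,0)$ are admissible. Conversely, this class contains $\mathcal P(\delta)$ for the profile equal to $L$ below $k-1$ and to $\mu$ from $k-1$ on. Hence a budget is achievable exactly when it is at least one of two pairs $(\bar T,\bar N)$:

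| Losses | Single loop | Local solves |
|---|---|---|
| General | $(\sqrt\kappa,\ \sqrt\kappa)$ | $(k,\ \sqrt{k\kappa})$ |
| Quadratic | $(\sqrt\kappa,\ \sqrt\kappa)$ | $(\sqrt k,\ \sqrt{k\kappa})$ |

Any method that saves more than a constant factor in rounds over accelerated gradient descent must pay the full factor $\sqrt k$ in work. This already holds for two agents with quadratic losses.

**Statistical preconditioning cannot be accelerated.** For $n=2$, the same class satisfies $\frac12D_i\le D_F\le kD_i$, so its relative condition number is at most $2k$. Its optimal communication cost is $\bar T=\Theta(\min\{k,\sqrt\kappa\})$, however large the work budget is.

**A continuous trade-off.** Let $\delta(c)=L/c$. The frontier is then the arc of the hyperbola $\bar T\bar N=\kappa$ from $(\kappa^{1/2},\kappa^{1/2})$ to $(\kappa^{1/3},\kappa^{2/3})$. For quadratics, it extends to $(\kappa^{1/4},\kappa^{3/4})$. In the setting of Remark 1, this profile is valid whenever $\int(dP/dP_i)^2dP_i\le4$, because $(\rho-c)_+\le\rho^2/(4c)$.

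**Losses that are not strongly convex.** Adding the same multiple of $\|x\|^2$ to every $f_i$ preserves admissibility. Suppose $\|x^\star\|\le R$, and let $\eta$ be a target objective error with $c\le LR^2/\eta$. Regularizing with $\mu=\Theta(\eta/R^2)$ gives $\widetilde O(\Delta(c+R\sqrt{\delta/\eta}))$ rounds and $\widetilde O(R\sqrt{cL/\eta})$ work. This covers rank-deficient LASSO.

## 8 Conclusion

We determined how local work can be exchanged for communication under an arbitrary similarity profile. The semi-proximal functions (3) trace out the whole frontier, and giving the local loss weight $c$ multiplies the work by $\sqrt c$.

Three cases are not settled here. We assume a common regularizer, whereas CFI-spALM also allows private ones. On graphs with $\Delta_0\ll\Delta$, our round bounds differ by the factor $\Delta/\Delta_0$. Finally, the lower bounds do not cover randomized methods that leave the span.

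# Appendix

## A Accelerated Local Solves

The local solver uses accumulative regularization (Allen-Zhu, 2018; Lan et al., 2023). We need one fact about FISTA (Beck & Teboulle, 2009, Theorem 4.4). For the sum of a convex $\widehat L$-smooth function and a proper closed convex function, with minimizer $v$, the objective error after $k$ steps from $u$ is at most $2\widehat L\|u-v\|^2/(k+1)^2$.

*Proof of Lemma 1.* Let $\widehat L:=cL$ and $\lambda_s:=4^s\lambda$. Let $S\ge1$ be the smallest positive integer with $\lambda_S\ge\widehat L$.

**Step 1: The solver.** Set $Q_0:=Q$. For $s=0,\ldots,S-1$, obtain $u_{s+1}$ by running $\lceil512\sqrt{\widehat L/\lambda_s}\rceil$ FISTA steps on $Q_s$ from $u_s$, with smooth part $h$. Then set

$$Q_{s+1}:=Q_s+\tfrac{3\lambda_s}2\|\cdot-u_{s+1}\|^2.$$

Finally, let $u=u_{S+1}$ minimize $Q_S$ with $h$ replaced by its linearization at $u_S$.

The function $Q_s-h$ is $g_0$ plus an isotropic quadratic of curvature $\lambda_s$. Each step therefore needs one gradient and one proximal evaluation. Summing the geometric series gives $O(1+\sqrt{\widehat L/\lambda})$ local steps. The optimality condition for $u$ provides the residual

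$$r:=\nabla h(u)-\nabla h(u_S)-\sum_{s=1}^S3\lambda_{s-1}(u-u_s)\in\partial Q(u).$$

**Step 2: Distances.** Let $v_s$ minimize $Q_s$, and put $R:=\|u_0-v_0\|$. The FISTA bound and $\lambda_s$-strong convexity give

$$\|u_{s+1}-v_s\|\le\|u_s-v_s\|/256\qquad(s<S).$$

The inequalities $Q_{s+1}(v_{s+1})\le Q_{s+1}(v_s)$ and $Q_s(v_s)\le Q_s(v_{s+1})$ imply $\|u_{s+1}-v_{s+1}\|\le\|u_{s+1}-v_s\|$. Thus $\|u_s-v_s\|\le256^{-s}R$ for $s\le S$.

The point $v_S$ minimizes $Q_S$ with $h$ linearized at $v_S$. Hence

$$\|u-v_S\|\le\|\nabla h(u_S)-\nabla h(v_S)\|/\lambda_S\le\|u_S-v_S\|.$$

It follows that $\|u_{s+1}-u_s\|\le2\cdot256^{-s}R$, and so $\|u-u_s\|\le3\cdot256^{-s}R$, for every $s\le S$.

**Step 3: The stopping rule.** Since $\widehat L\le4^S\lambda$ and $S\ge1$,

$$\|r\|\le\lambda R\Big(\frac3{64}+\frac94\sum_{s\ge1}64^{-s}\Big)\le\frac{\lambda R}7.$$

Strong convexity of $Q$ gives $\|u-v_0\|\le\|r\|/\lambda\le R/7$. Therefore $\|u-u_0\|\ge6R/7$, and (7) holds. □

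## B Proofs of the Main Results

### B.1 Composite upper bound

The momentum part of the argument follows the pattern of Monteiro & Svaiter (2013). The predictor and the random change of agent are what control the Bregman terms.

*Proof of Theorem 1.* Define

$$\mathcal E_t:=\Phi(x^t)-\Phi^\star+\tfrac\mu8\|z^t-x^\star\|^2+\tau cD_{i_t}(x^\star,x^t).$$

Condition on the state $(x,z,i)=(x^t,z^t,i_t)$, and mark the next iterates by $+$. Put

$$a:=y-w,\qquad b:=x^+-y,\qquad M:=\|a\|^2+\|b\|^2.$$

By (4), (5), and (7), there is $\zeta\in\partial g(x^+)$ such that

$$\begin{aligned}G_1&:=r_1-\lambda a=(1-\tau)c\big(\nabla f_i(y)-\nabla f_i(x)\big),\\G_2&:=r_2-\lambda b=\nabla F(y)+\zeta+c\big(\nabla f_j(x^+)-\nabla f_j(y)\big).\end{aligned}$$

Moreover, $\|r_1\|\le\lambda\|a\|/6$ and $\|r_2\|\le\lambda\|b\|/6$. Set $G:=G_1+G_2$.

**Step 1: One inequality for both solves.** We use the three-point identity

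$$\langle\nabla f(p)-\nabla f(q),u-p\rangle=D_f(u,q)-D_f(u,p)-D_f(p,q).$$

Admissibility gives $D_F(x^+,y)\le cD_j(x^+,y)+\frac\delta2\|b\|^2$. Thus, for $u\in\operatorname{dom}g$,

$$\begin{aligned}\Phi(x^+)-\Phi(u)&\le\langle\nabla F(y)+\zeta,x^+-u\rangle+D_F(x^+,y)-D_F(u,y)\\&\le\langle G_2,x^+-u\rangle+cD_j(u,y)-cD_j(u,x^+)+\tfrac\delta2\|b\|^2-D_F(u,y).\end{aligned}$$

Applied to the predictor, the same identity gives

$$0\le\langle G_1,y-u\rangle+(1-\tau)c\big(D_i(u,x)-D_i(u,y)\big).$$

The two inner products sum to $\langle G,w-u\rangle+\langle G_1,a\rangle+\langle G_2,a+b\rangle$. The residual bounds imply

$$\langle G_1,a\rangle+\langle G_2,a+b\rangle\le-\lambda\big(M+\langle a,b\rangle\big)+\tfrac\lambda6\big(M+\|a\|\|b\|\big)\le-\tfrac\lambda4M.$$

Adding the corrector and predictor inequalities therefore yields

$$\begin{aligned}\Phi(x^+)-\Phi(u)\le{}&\langle G,w-u\rangle-\tfrac\lambda4M+\tfrac\delta2\|b\|^2\\&+(1-\tau)cD_i(u,x)-cD_j(u,x^+)+Y(u),\end{aligned} \tag{9}$$

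where $Y(u):=cD_j(u,y)-(1-\tau)cD_i(u,y)-D_F(u,y)$.

**Step 2: The change of agent.** Let $u\in\{x,x^\star\}$. Both $u$ and $y$ are fixed before $j$ is drawn, and $n^{-1}\sum_kD_k=D_F$. Hence

$$\mathbb ED_j(u,y)=(1-\tau)D_i(u,y)+\tau D_F(u,y).$$

By (6), $\tau c\le1/8$. Therefore

$$\mathbb EY(u)=-(1-\tau c)D_F(u,y)\le-\tfrac12D_F(u,y)\le-\tfrac\mu4\|u-y\|^2. \tag{10}$$

In the setting of (iii), we have $j=i$ and $Y(u)=\tau cD_i(u,y)-D_F(u,y)\le-\frac12D_F(u,y)$. The final bound in (10), and thus the rest of the proof, then holds without expectations.

**Step 3: Momentum.** Let $\bar z:=(1-\tau)z+\tau w$, so that $z^+=\bar z-(4\tau/\mu)G$. The definition of $w$ gives $w=(1-\tau)x+\tau\bar z$. Consequently,

$$\begin{aligned}\langle G,w-(1-\tau)x-\tau x^\star\rangle&=\tau\langle G,\bar z-x^\star\rangle\\&=\tfrac\mu8\|\bar z-x^\star\|^2-\tfrac\mu8\|z^+-x^\star\|^2+\tfrac{2\tau^2}\mu\|G\|^2.\end{aligned}$$

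We have $\|G\|^2\le2(7/6)^2\lambda^2M\le3\lambda^2M$ and $2\tau^2/\mu=1/(32\lambda)$. The last term is therefore at most $\lambda M/8$. Convexity and $w=y-a$ also give

$$\tfrac\mu8\|\bar z-x^\star\|^2\le(1-\tau)\tfrac\mu8\|z-x^\star\|^2+\tfrac{\tau\mu}4\|y-x^\star\|^2+\tfrac{\tau\mu}4\|a\|^2.$$

**Step 4: Contraction.** Add (9) at $u=x$ with weight $1-\tau$ to (9) at $u=x^\star$ with weight $\tau$. Use $D_i(x,x)=0$ and $D_j(x,x^+)\ge0$, and insert Step 3. By (10), $\mathbb EY(x)\le0$, while $\tau\mathbb EY(x^\star)$ absorbs $\frac{\tau\mu}4\|y-x^\star\|^2$. We obtain

$$\mathbb E\,\mathcal E_{t+1}\le(1-\tau)\mathcal E_t+\mathbb E\Big[-\tfrac\lambda8M+\tfrac{\tau\mu}4\|a\|^2+\tfrac\delta2\|b\|^2\Big]\le(1-\tau)\mathcal E_t.$$

The last inequality uses $\tau\mu/4\le\lambda/8$ and $\delta/2\le\lambda/8$.

The initial proximal-gradient step satisfies the standard inequality

$$0\le\Phi(x^0)-\Phi^\star\le\tfrac L2\big(\|x^\star\|^2-\|x^0-x^\star\|^2\big).$$

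Thus $\mathcal E_0\le(\frac L2+\frac\mu8+\frac L{16})\|x^\star\|^2\le L\|x^\star\|^2$, which proves (i).

**Step 5: Cost.** Take $K=\lceil4\Lambda/\tau\rceil$. By strong convexity and Markov's inequality, the failure probability is at most $2\kappa e^{-\tau K}/\epsilon^2\le2\kappa\epsilon^2\le1/4$. The round bound follows from $1/\tau\le16(c+\sqrt{\delta/\mu})$.

The agents evaluate their gradients at $y$ in parallel. By Lemma 1, the work is

$$O\Big(K\big(1+\sqrt{cL/\lambda}\big)\Big)=O\Big(\big(\sqrt{\lambda/\mu}+\sqrt{c\kappa}\big)\Lambda\Big).$$

Finally, $c\le\kappa$ and $\delta\le L$ give $\sqrt{\lambda/\mu}\le3\sqrt{c\kappa}$. This proves (ii) and (iii). □

### B.2 Quadratic upper bound

*Proof of Theorem 2.* Let $H_i$ and $H$ be the Hessians of $f_i$ and $F$. Put $\lambda:=\delta+c\mu$ and $B_i:=cH_i+\lambda\mathrm I$, so that $B_i\succeq H$.

A rescaled Chebyshev polynomial gives a polynomial $p$ of degree $O(1+\sqrt{cL/\lambda})$ with $\frac12\le sp(s)\le1$ on $[\lambda,\lambda+cL]$. Define $W:=n^{-1}\sum_ip(B_i)$. Operator monotonicity and convexity of the inverse give

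$$H^{-1}\succeq W\succeq\frac1{2n}\sum_iB_i^{-1}\succeq\frac12(cH+\lambda\mathrm I)^{-1}\succeq\frac\mu{4\lambda}H^{-1}.$$

The last step uses $\mathrm I\preceq H/\mu$ and $c\le\lambda/\mu$.

Chebyshev iteration with preconditioner $W$ therefore reduces the $H$-norm error by the factor $\epsilon/\sqrt\kappa$ in $O(\sqrt{\lambda/\mu}\,\Lambda)$ iterations. This gives Euclidean accuracy $\epsilon$. Since $H_iv=\nabla f_i(v)-\nabla f_i(0)$, one iteration costs $O(\Delta)$ rounds and $O(1+\sqrt{cL/\lambda})$ work. The claims follow from $\lambda/\mu=c+\delta/\mu\le2c\kappa$. □

### B.3 A common propagation estimate

Fix vertex sets $A$ and $B$ of size $\lceil n/4\rceil$ at distance $\Delta_0$, and let $\varrho:=n/\lceil n/4\rceil\le4$. Given convex functions $h$, $h_A$, and $h_B$, set

$$f_i:=\begin{cases}h+\varrho h_A,&i\in A,\\h+\varrho h_B,&i\in B,\\h,&\text{otherwise.}\end{cases}$$

Then $F=h+h_A+h_B$, and

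$$\psi_i=c(f_i-h)+(c-1)h+\tfrac\delta2\|\cdot\|^2-(h_A+h_B).$$

Hence the instance has type $(c_0,\delta_0)$ provided that

$$(c_0-1)h-(h_A+h_B)\ \text{ is convex}\qquad\text{and}\qquad h_A+h_B\ \text{ is $\delta_0$-smooth}. \tag{11}$$

We construct the instances on square-summable sequences. Let $V_p$ be the span of the first $p$ coordinate vectors. Suppose there are maps $\Gamma_i$ with $\Gamma_i(p)\ge p$ and $\nabla f_i(V_p)\subset V_{\Gamma_i(p)}$ for all $p\ge p_0$.

Assign each agent a *level* $p_i$, initially $p_0$. A local step replaces $p_i$ by $\Gamma_i(p_i)$. A round replaces it by the largest level among $i$ and its neighbors. By induction, the subspace of agent $i$ always lies in $V_{p_i}$.

**Lemma 4 (Propagation).** *Let $\eta,m\ge0$. Let $\phi_A$ and $\phi_B$ vanish at $p_0$ and satisfy $|\phi_A-\phi_B|\le m$. Suppose that*

$$\phi_A(\Gamma_i(p))\le\phi_A(p)+\eta\quad(i\notin B),\qquad\phi_B(\Gamma_i(p))\le\phi_B(p)+\eta\quad(i\notin A).$$

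*Then every level $p$ reached within budget $(T,N)$ satisfies $\min\{\phi_A(p),\phi_B(p)\}\le\eta N+mT/\Delta_0$.*

*Proof.* Set $\theta_i:=\min\{1,\operatorname{dist}(i,A)/\Delta_0\}$ and $\phi_i:=(1-\theta_i)\phi_A+\theta_i\phi_B$. Since $\theta_i=0$ on $A$ and $\theta_i=1$ on $B$, a local step increases $\phi_i(p_i)$ by at most $\eta$.

For neighbors $i$ and $j$, we have $|\phi_i-\phi_j|\le m/\Delta_0$. A round therefore increases $\max_i\phi_i(p_i)$ by at most $m/\Delta_0$. Summing over phases and rounds proves the claim. □

For each instance below, we bound all levels by some $p$ with $\operatorname{dist}(x^\star,V_p)>\epsilon\|x^\star\|$, which forces failure.

To obtain a finite-dimensional instance, restrict all functions to $V_d$. This preserves Assumption 1, the type, and the inclusions defining $\Gamma_i$. The restricted minimum values converge to $F(x^\star)$, so the restricted minimizers converge to $x^\star$ by strong convexity. The strict inequality therefore persists for large $d$.

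### B.4 The shortcut chain

*Proof of Lemma 2.* Divide the indices into consecutive blocks of length $\ell$, numbered from $1$. Let $J_A$ be the union of the blocks numbered $1$ or $2$ modulo $4$, and let $J_B$ be its complement. With $b:=L/16$, define

$$h(x):=\frac\mu2\|x\|^2+\frac b2\sum_{j\ge1}(x_j-x_{j+1})^2-\langle v,x\rangle,$$

$$h_A(x):=\frac a2\sum_{j\in J_A}(x_j-x_{j+\ell})^2,\qquad h_B(x):=\frac a2\sum_{j\in J_B}(x_j-x_{j+\ell})^2.$$

The vector $v$ is chosen in Step 2.

**Step 1: Regularity and type.** Each $f_i$ is $\mu$-strongly convex, with smoothness constant at most $\mu+4b+16a\le L$. By the Cauchy–Schwarz inequality,

$$\sum_j(x_j-x_{j+\ell})^2\le\min\Big\{\ell^2\sum_j(x_j-x_{j+1})^2,\ 4\|x\|^2\Big\}.$$

Thus (11) holds with $c_0=1+\min\{a\ell^2/b,4a/\mu\}$ and $\delta_0=4a$.

**Step 2: The minimizer.** Let $\nu>0$ solve

$$\mu=2b(\cosh\nu-1)+2a(\cosh\ell\nu-1).$$

Then $\nu\le\sqrt{\mu/(b+a\ell^2)}$. Put $x_j^\star:=e^{-\nu j}$ and $v:=(\nabla^2F)x^\star$, so that $x^\star$ minimizes $F$. The equation for $\nu$ says that $v_j=0$ for $j>\ell$, so $v\in V_\ell$. Moreover,

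$$\operatorname{dist}(x^\star,V_p)=e^{-\nu p}\|x^\star\|.$$

**Step 3: Propagation.** Let $\phi_A(p)$ count the indices up to $p$ that lie in blocks numbered $0$ modulo $4$. Let $\phi_B(p)$ count those in blocks numbered $2$ modulo $4$. Both functions vanish at $p_0:=\ell$, and

$$0\le\phi_B-\phi_A\le\ell,\qquad\phi_A(p)\ge(p-3\ell)/4.$$

Each link of $h_A$ stays within three consecutive blocks $4r+1,4r+2,4r+3$, on which $\phi_A$ is constant. Each link of $h_B$ stays within blocks $4r+3,4r+4,4r+5$, on which $\phi_B$ is constant. The links of $h$ join consecutive indices.

For $i\in A$, we may therefore take

$$\Gamma_i(p):=\max\{p':\phi_A(p')\le\phi_A(p)+1\}.$$

For $i\in B$, use the same formula with $\phi_B$. For all other agents, take $\Gamma_i(p):=p+1$. Lemma 4 with $\eta=1$ and $m=\ell$ shows that every level satisfies

$$p\le3\ell+4N+4\ell T/\Delta_0.$$

Since $\nu\le\sqrt{\mu/a}/\ell$, condition (8) gives $\nu p<\Lambda$, and the method fails.

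For the last assertion, take $a=0$ and $\ell=1$. The $f_i$ are then identical, $\nu\le4/\sqrt\kappa$, and we may take $\Gamma_i(p)=p+1$ for all $i$. Every level is at most $N+1$, so again $\nu p<\Lambda$. □

### B.5 The mirrored chain

*Proof of Lemma 3.* Set

$$q:=\frac s{1+s},\qquad a:=2\mu s(1+s)\le4\mu s^2,\qquad\omega_j:=\frac{q^j}{1+s}.$$

Let $\chi_j$ be the even convex function with $\chi_j(0)=0$ and $\chi_j'(u)=a\max\{-\omega_j,\min\{u,\omega_j\}\}$. Define

$$h(x):=\frac\mu2\|x\|^2+\frac1{4s}\sum_{j\ge1}\big[\chi_j(x_j-x_{j+1})+\chi_j(x_j+x_{j+1})\big]-vx_1,$$

$$h_A(x):=\sum_{j\text{ odd}}\chi_j(x_j-x_{j+1}),\qquad h_B(x):=\sum_{j\text{ even}}\chi_j(x_j-x_{j+1}).$$

The scalar $v$ is chosen in Step 2.

**Step 1: Regularity and type.** Each $\chi_j$ is $a$-smooth. Hence the sum of the brackets in $h$ is $4a$-smooth, and $h_A$ and $h_B$ are each $2a$-smooth. Each $f_i$ is therefore $\mu$-strongly convex, with smoothness constant at most

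$$\mu+a/s+8a\le37\mu s^2\le L.$$

In $4sh-(h_A+h_B)$ the difference terms cancel, and the remaining terms are convex. Thus (11) holds with $c_0=1+4s$ and $\delta_0=16\mu s^2$.

**Step 2: The minimizer.** Put $x_j^\star:=q^j$. Then $x_j^\star-x_{j+1}^\star=\omega_j$ and $x_j^\star+x_{j+1}^\star>\omega_j$, so $\chi_j'$ equals $a\omega_j$ at both arguments. For $j\ge2$, the identity $\omega_{j-1}=(1+1/s)\omega_j$ gives

$$\partial_jF(x^\star)=\mu q^j+\Big(1+\frac1{2s}\Big)a\omega_j-a\omega_{j-1}=\mu q^j-\frac{a\omega_j}{2s}=0.$$

Choose $v$ so that $\partial_1F(x^\star)=0$ as well. Then $x^\star$ minimizes $F$, and

$$\operatorname{dist}(x^\star,V_p)=q^p\|x^\star\|\ge e^{-p/s}\|x^\star\|.$$

**Step 3: Propagation.** If $x\in V_p$ with $p\ge1$, then

$$\partial_{p+1}h(x)=\frac1{4s}\big(-\chi_p'(x_p)+\chi_p'(x_p)\big)=0.$$

All later partial derivatives vanish too, so $\nabla h(V_p)\subset V_p$.

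We may thus take $\Gamma_i(p)=p+1$ when $i\in A$ and $p$ is odd, or when $i\in B$ and $p$ is even. In all other cases, take $\Gamma_i(p)=p$. Apply Lemma 4 with

$$p_0=1,\qquad\phi_A(p)=\lfloor(p-1)/2\rfloor,\qquad\phi_B(p)=\lfloor p/2\rfloor,\qquad\eta=0,\qquad m=1.$$

Every level satisfies $p\le2+2T/\Delta_0$. Hence $p/s<\Lambda$, and the method fails. □

### B.6 The joint lower bound

*Proof of Theorem 3.* Put $\alpha:=T/(\Delta_0\Lambda)$ and $\beta:=N/(\sqrt\kappa\Lambda)$, and recall that $\Lambda\ge32$. Steps 1 and 2 use only quadratic instances, so they apply to both classes.

**Step 1: Preliminary bounds.** An instance with identical quadratic losses belongs to $\mathcal Q(\delta)$. Lemma 2 therefore forces $\Lambda\le4(N+1)/\sqrt\kappa\le4\beta\Lambda+2$, so $\beta\ge1/8$.

Next take $a=\mu/4\le L/32$ and an integer $\ell\ge4N$. Since $4a=\mu\le\delta(c)$ for all $c$, the shortcut chain belongs to $\mathcal Q(\delta)$. Thus (8) cannot hold. This gives $\Lambda\le8+8\alpha\Lambda$, so $\alpha\ge1/16$.

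Set $s:=32\alpha\ge2$. If $37s^2>\kappa$, then $c=1$ proves both (i) and (ii), because

$$1+\sqrt{\delta(1)/\mu}\le1+\sqrt\kappa\le7s\le300\alpha,\qquad1\le8\beta.$$

From now on, assume $37s^2\le\kappa$.

**Step 2: The restriction imposed by work.** Take $a=\mu s^2\le L/32$ and $\ell=\lceil8N/(s\Lambda)\rceil$. The right-hand side of (8) is at most

$$\frac32+\frac\Lambda2+\frac\Lambda8<\Lambda.$$

The method fails on the instance of Lemma 2, so that instance lies outside the class. Some pair $(c_1,\delta(c_1))$ with $c_1\in[1,\kappa]$ is therefore not admissible for it. By the definition of type,

$$\delta(c_1)<4\mu s^2,\qquad c_1<1+\min\{16s^2\ell^2/\kappa,\ 4s^2\}.$$

Now $s\ell/\sqrt\kappa\le8\beta+s/\sqrt\kappa\le8\beta+1/6\le10\beta$. Consequently,

$$c_1<1+1600\beta^2\le(41\beta)^2,\qquad\sqrt{c_1}+\sqrt{\delta(c_1)/\mu}\le5s=160\alpha.$$

This proves (ii).

**Step 3: The restriction imposed by nonquadratic losses.** We have $(2+2T/\Delta_0)/s\le1+\Lambda/16<\Lambda$. If the budget is achievable for $\mathcal P(\delta)$, the instance of Lemma 3 must lie outside that class. Hence some $c_2\in[1,\kappa]$ satisfies

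$$c_2<1+4s\le5s,\qquad\delta(c_2)<16\mu s^2.$$

Let $c:=\min\{c_1,c_2\}$. Whichever value attains the minimum, $\delta(c)<16\mu s^2$. Therefore

$$c+\sqrt{\delta(c)/\mu}\le9s=288\alpha,\qquad\sqrt c\le41\beta.$$

This proves (i).

**Step 4: Arbitrary deterministic methods.** We adapt the resisting-oracle argument (Nemirovski & Yudin, 1983; Carmon et al., 2020). Take one of the instances above on $\mathbb R^d$, and cap all levels at $d$. For a matrix $U$ with orthonormal columns $u_1,\ldots,u_d\in\mathbb R^{d+n(N+1)}$, define

$$\widetilde f_i(x):=f_i(U^{\mathsf T}x)+\tfrac\mu2\|x-UU^{\mathsf T}x\|^2.$$

This instance satisfies Assumption 1, has the same type, and has minimizer $Ux^\star$. It is quadratic if the original instance is. Assign levels as in Appendix B.3, and stop any agent that attempts more than $N$ queries.

We choose $U$ so that every point queried or returned at level $p$ is orthogonal to all $u_j$ with $j>p$. Choose $u_1,\ldots,u_{p_0}$ arbitrarily. Given $u_1,\ldots,u_p$, simulate the method and drop each agent as soon as its level exceeds $p$.

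In the simulation, answer a query of agent $i$ at level $p'\le p$ as if it were orthogonal to all $u_j$ with $j>p'$. The answer depends only on $u_1,\ldots,u_{\Gamma_i(p')}$. Either it can be computed from the columns already chosen, or the agent is dropped. A round drops all neighbors of a dropped agent, so the remaining agents never need an unknown message.

The simulation thus determines all points queried or returned at levels up to $p$. There are at most $n(N+1)$ of them. Choose $u_{p+1}$ orthogonal to these points and to the earlier columns. Each simulation extends the previous one, and the last is the true run on the functions $\widetilde f_i$.

An output $\widehat x$ at level $p$ now satisfies

$$\|\widehat x-Ux^\star\|\ge\|U^{\mathsf T}\widehat x-x^\star\|\ge\operatorname{dist}(x^\star,V_p).$$

Lemma 4 bounds the levels exactly as before. Hence Lemmas 2 and 3 hold for the given deterministic method, and Steps 1–3 prove (iii). □
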